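# A sharp small-noise limit on the size of synchronizable nearest neighbour networks with uncertain links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a ring of chaotic scalar maps can be if it is to be synchronized in mean square by any coupling law acting through uncertain links. Each agent has a fixed number $k$ of neighbours on either side. It sees only its own state and the usual diffusive sum, with random link gains. One agent is pinned to a reference orbit of an ergodic measure with entropy $0<h<\infty$. The additive and link noises have standard deviations $\omega$ and $\sigma\le1$ and bounded densities, and the link noise has an exponential moment. Put $M=\log(1/\omega)$, $B=\log(1/\sigma)$ and $\mathcal C=k(B+\max\{B,\log M\})$. When all gains are independent, the largest synchronizable size satisfies $\log N^*\sim(\mathcal C/h)\log(M/\mathcal C)$, as $\omega\to0$ with $B=o(M)$ and then the permitted error tends to zero. For a fixed link variance, however small, this gives $\log N^*\sim(k/h)(\log\log(1/\omega))^2$, whereas exact links allow a power of $1/\omega$. When both directions of a link share one gain, we determine $\log N^*$ to within a factor $1+1/k$.

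---

A network of chaotic systems stays synchronized only if its links remove differences as fast as the dynamics creates them. For a given diffusive coupling, the master stability function expresses this balance through Laplacian eigenvalues [1]. It shows that nearest neighbour rings lose synchrony beyond a critical size [2, 3]. Bohr, Grinstein, He and Jayaprakash argued heuristically that noisy chaotic lattices have a finite coherence length [4]. For linear agents, Bamieh et al. proved limits on the coherence achievable by local linear feedback [5].

Random link gains make the problem harder. Diwadkar and Vaidya [6] gave a sufficient condition for mean square synchronization of scalar nonlinear agents with such links. They used it to study the trade-off between instability, topology and uncertainty, and in particular the number of neighbours in a ring. Related conditions and thresholds for linear agents appear in [7, 8]. All of these results concern linear coupling. When they fail, as the condition of [6] does for unstable agents on every sufficiently long ring, they do not tell us whether a better coupling would succeed.

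Limits that hold for all couplings have come from information theory. For a pair of chaotic systems, the relevant comparison is between the data rate of the link and the entropy of the dynamics [9, 10]. Kawan and Delvenne studied the rates needed by the parts of a network, including a pair of synchronizing circle maps [11]. These comparisons involve one link or one subsystem at a time, and they put no bound on the size of a ring.

In this paper we keep the discrete-time scalar agents, additive noise and uncertain diffusive signal of [6], and we let each agent respond to that signal in an arbitrary way. There are two contributions. The first is a bound on the size of the ring that holds for every coupling. It rests on a new information balance: the links must carry the entropy of the common motion once for each of many separated length scales. The second is a coupling that attains the bound to leading order and synchronizes the ring from every initial state. Together they give one formula relating size, entropy, number of neighbours and the two noise levels.

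## Results

### Synchronization by Arbitrary Couplings over Uncertain Links

Fix $k\ge1$ and place $N>2k$ agents on the ring $\mathbb Z_N$. Their states $x^i_t\in\mathbb R$ evolve by

$$
x^i_{t+1}=f(x^i_t)+U^i_t(x^i_t,o^i_t)+\omega v^i_t,\qquad
o^i_t=\sum_{0<|j-i|\le k}(1+\sigma\xi^{ij}_t)(x^j_t-x^i_t).\tag{1}
$$

We call $o^i_t$ the *reading* of agent $i$. The couplings $U^i_t$ are arbitrary measurable functions, which may depend on all parameters of the problem. The coupling of [6] is a constant multiple of the reading.

The families $v^i_t$ and $\xi^{ij}_t$ are each i.i.d. and are independent of one another. Their laws are fixed, with mean zero, variance one and bounded densities, and $\mathbb Ee^{c|\xi|}<\infty$ for some $c>0$. Gaussian and uniform noises qualify. We also treat *reciprocal gains*, for which $\xi^{ij}_t=\xi^{ji}_t$ as in [6] and all other independence is retained.

The map $f:\mathbb R\to\mathbb R$ is continuous and sends $[0,1]$ into itself. We fix an ergodic invariant probability measure $\nu$ on $[0,1]$ with Kolmogorov–Sinai entropy $0<h<\infty$. All logarithms are natural.

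An arbitrary coupling could make the agents agree by holding them at a constant. We therefore require the common motion to be that of an isolated agent. Let $y_t=f^t(y_0)$, where $y_0$ has law $\nu$ and is independent of the noises. Agent $0$ is *pinned*, meaning that its coupling may also depend on $y_0$.

**Mean Square Synchronizability:** The ring is *$\epsilon$-synchronizable* if there are couplings such that, from every deterministic initial state,

$$
\limsup_{t\to\infty}\ \max_i\ \mathbb E|x^i_t-y_t|^2<\epsilon^2.\tag{2}
$$

**Memory and Link Capacity:** We set

$$
M=\log\frac1\omega,\qquad B=\log\frac1\sigma,\qquad
\mathcal C=k\big(B+\max\{B,\log M\}\big),\qquad
\Lambda=\frac{\mathcal C}{h}\log\frac M{\mathcal C}.\tag{3}
$$

To leading order, $M$ is the information that one noisy state can hold. The number $\mathcal C$ is the information that can pass a point of the ring in one step, with the two directions added.

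We let $\omega\to0$, with $\sigma=\sigma(\omega)\in(0,1]$ any function such that $B=o(M)$. Constant $\sigma$ is included.

**Critical Size Result:** *Let $0<\eta<1$, and let the gains be independent.*

*(a) There is $\epsilon_0>0$, depending only on $f,\nu,\eta$, such that for all small $\omega$ no ring with $\log N\ge(1+\eta)\Lambda$ is $\epsilon_0$-synchronizable.*

*(b) For every $\epsilon>0$ and all small $\omega$, every ring with $\log N\le(1-\eta)\Lambda$ is $\epsilon$-synchronizable.*

Thus the largest synchronizable size obeys $\log N^*\sim\Lambda$, where $\omega\to0$ first and $\epsilon\to0$ afterwards.

The Methods section proves (a) in a stronger form. The pinned agent may receive any input $\theta$, and the initial state $x_0$ may be random, provided that $(x_0,\theta)$ is independent of the noises. The point $y_0\sim\nu$ may depend on all of these variables, including the noises. Then (2) still fails for $\epsilon=\epsilon_0$. So the limitation also applies to a specially prepared network, and to an unpinned network that selects its own orbit.

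**Reciprocal Gains Result:** *For reciprocal gains, (b) holds unchanged. Part (a) holds with $\Lambda$ replaced by $(\mathcal C'/\mathcal C)\Lambda$, where*

$$
\mathcal C'=\frac{k-1}k\,\mathcal C+2(B+\log M)\le\min\Big\{\frac{k+1}k\,\mathcal C,\ \mathcal C+2\log M\Big\}.
$$

*In particular, the two bounds agree when $B/\log M\to\infty$.*

**Exact Links Result:** *If $\sigma=0$, then for every $\epsilon>0$ there is $c>0$ such that, for all small $\omega$, every ring with $N\le\omega^{-c}$ is $\epsilon$-synchronizable.*

### Interplay of Entropy, Number of Neighbours, and Uncertainty

**Role of Entropy:** News travels at most $k$ sites per step. An arc of $l$ agents must therefore already contain the next $l/2k$ steps of the common motion. Its memory is finite, so it has to keep importing this information. A much longer arc must import the same information much earlier, and the short arc cannot store it for that long. Hence the information passes through the links again at each scale.

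Each scale costs $h$ of link capacity, so there is room for $\mathcal C/h$ scales. These share the memory $M$, which limits the typical ratio of successive scales to the order of $M/\mathcal C$. This explains the form of $\Lambda$. It also explains why the two-system condition $\mathcal C>h$ is not sufficient for a network.

**Role of Link Variance:** Formula (3) has two regimes:

$$
\log N^*\sim
\begin{cases}
\dfrac kh\,(B+\log M)\log M,& B\le\log M,\\[2mm]
\dfrac{2k}h\,B\log\dfrac MB,& \log M\le B=o(M).
\end{cases}
$$

In the first regime, our optimal coupling carries information in the order of magnitude of the state differences as well as in their leading digits, and it sends in one direction only. In the second, it uses only the leading digits and sends in both directions at once.

For constant $\sigma$ we obtain

$$
\log N^*\sim\frac kh\Big(\log\log\frac1\omega\Big)^2,
$$

whatever the value of $\sigma$. Comparison with the Exact Links Result shows that any fixed link variance changes the order of growth of $N^*$.

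**Role of the Number of Neighbours:** For each fixed $k$, the leading term of $\log N^*$ is proportional to $k/h$. The finite optimal number of neighbours found in [6] for a fixed linear gain therefore has no counterpart in this limit, where the coupling is optimized.

## Discussion

We have found the leading-order small-noise limit on the size of a synchronizable chaotic ring, over all couplings of the form (1). The dynamics enters only through its entropy. The noises enter only through the memory $M$ and the capacity $\mathcal C$.

The optimal couplings are discontinuous, differ between agents and use a common clock. Their purpose is to show that the limitation cannot be improved, and we make no claim that smooth couplings come close to it. The limitation uses the fact that an agent has no memory other than its noisy state, as in [6]. Gains without a density, such as on–off links, are not covered. For reciprocal gains of fixed variance, the constant is located only between $k/h$ and $(k+1)/h$.

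## Methods

We write $\mathsf H$ for entropy, differential or discrete, and $I$ for mutual information. Standard facts about them are in [12], and those on ergodic theory are in [13]. Fix a small $\delta>0$. Implied constants may depend on $f,\nu,k,\epsilon,\delta$ and the noise laws, but never on $N,\omega,\sigma$. Note that

$$
\log M\le\mathcal C=o(M),\qquad \log M=o(\Lambda),\qquad \Lambda=o(M).
$$

We often use the following case of the chain rule. If $O$ is conditionally independent of $(W,W')$ given $x$, then

$$
I(O;x\mid W)-I(O;x\mid W,W')=I(O;W'\mid W)\ge0.\tag{4}
$$

We prove (a) first, in its stronger form. Assume that (2) holds with $\epsilon=\epsilon_0\le1$, to be chosen below. We may assume $N\ge10kM^2$.

**Decoupling the Orbit from the Noise:** Relabel a late time as $-1$, so that $\|x^i_t-y_t\|_2\le\epsilon_0$ for all $i$ and all $t\ge0$. Run a second copy $x'$ from the same $(x_{-1},\theta)$ with fresh noises. Put $T=\lfloor N/8k\rfloor$.

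Let $j$ be an agent opposite to $i$. For $0\le t\le T$, the states $x^i_t$ and $x^j_t$ depend on disjoint sets of the noises from time $-1$ onward. Hence $(x'^i_t,x^j_t)$ has the same law as $(x^i_t,x^j_t)$, and

$$
\|x'^i_t-y_t\|_2\le\|x^i_t-x^j_t\|_2+\|x^j_t-y_t\|_2\le3\epsilon_0.
$$

We now work with $x'$ and drop the prime. The noises from time $-1$ onward are then independent of $(x_{-1},\theta,y)$.

**Information Stored in an Arc:** Let $Y_t$ be $y_t$ plus an independent Gaussian variable of variance $r^2$, drawn afresh for each $t$. Write $\mathcal Y_t=(Y_0,\dots,Y_t)$. For small $r$,

$$
\mathsf H(Y_t\mid\mathcal Y_{t-1})\ge\tfrac12\log(2\pi er^2)+(1-\delta)h\quad\text{for all }t.\tag{5}
$$

To see this, partition the line into finitely many intervals whose endpoints are not atoms of $\nu$, so that the labels of the $y_t$ have entropy rate above $(1-\delta/2)h$. The probability that $Y_t$ and $y_t$ have different labels tends to zero with $r$. By Fano's inequality, the mutual information rate of $y$ and $Y$ is then at least $(1-\delta)h$. By stationarity, the left side of (5) is at least the entropy rate of $Y$, and (5) follows.

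Fix such an $r$, and choose $\epsilon_0$ with $\frac12\log(1+9\epsilon_0^2/r^2)\le\delta h$. For an arc $A$ with state vector $x^A_t$, define

$$
H_t(A,n)=\mathsf H(x^A_t\mid\mathcal Y_{t+n}),\qquad
J_t(A,n)=H_t(A,n-1)-H_t(A,n)=I(x^A_t;Y_{t+n}\mid\mathcal Y_{t+n-1}).
$$

The states have bounded second moments and contain the independent terms $\omega v^i_{t-1}$. Therefore, for $0\le t\le T$,

$$
-M-O(1)\le H_t(A,n)/|A|\le O(1).\tag{6}
$$

Suppose that $A$ avoids the pinned agent, $|A|\ge2kn+1$, $n\ge1$ and $t+n\le T$. Let $i$ be a central agent of $A$. Then $x^i_{t+n}$ is a function of $x^A_t$ and of noises independent of $(x_t,Y)$. Hence

$$
\mathsf H(Y_{t+n}\mid x^A_t,\mathcal Y_{t+n-1})\le\mathsf H(Y_{t+n}-x^i_{t+n})\le\tfrac12\log\big(2\pi e(r^2+9\epsilon_0^2)\big).
$$

Together with (5), this gives

$$
J_t(A,n)\ge(1-2\delta)h.\tag{7}
$$

**Information in One Reading:** *Let $x=x_t$ with $0\le t\le T$. Let $W_1,W_2$ be sets of between $2$ and $k+1$ agents that have a common agent $i$. Let $o=\sum_e(1+\sigma\xi_e)d_e$. Here the links $e$ form a connected graph on $W_1\cup W_2$, $d_e$ is the state difference along $e$, and the $\xi_e$ are distinct link noises at time $t$. Then*

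$$
I(o;x)\le B+\log M+O(1),\tag{8}
$$

$$
I(o;x\mid x^{W_1})+I(o;x\mid x^{W_2})\le\mathcal C/k+2\log(1+B)+O(1).\tag{9}
$$

Inequality (8) is a form of the double-logarithmic bound for fading channels of Lapidoth and Moser [14]. Inequality (9) says that the term $\log M$ can be used in only one direction at a time.

*Proof.* Put $\alpha_s=\lceil\log\max_{j\in W_s}|x^j-x^i|\rceil$ and $\alpha=\max(\alpha_1,\alpha_2)$. State differences have bounded second moments and densities $O(1/\omega)$, so $\mathbb E|\alpha|\le M+O(1)$. We use the fact that an integer variable with mean absolute value $m$ has entropy at most $\log(1+m)+O(1)$.

By connectivity, $\max_e|d_e|$ is comparable to $e^\alpha$. Given $x$, the entropy of $o$ is therefore at least $\alpha-B-O(1)$, and its second moment is $O(e^{2\alpha})$. Thus $I(o;x\mid\alpha)\le B+O(1)$. Adding $\mathsf H(\alpha)$ proves (8).

Let $\chi=1$ if $\alpha_1>\alpha_2+B$, let $\chi=2$ if $\alpha_2>\alpha_1+B$, and let $\chi=0$ otherwise. Put $p_s=\mathbb P(\chi=s)$. We have

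$$
I(o;x\mid x^{W_2})\le\log3+\mathsf H(\alpha\mid\chi,x^{W_2})+I(o;x\mid\chi,\alpha,x^{W_2}).
$$

We bound the contribution of each value of $\chi$ to the last two terms.

- For $\chi=1$, the bound $\mathbb E[|\alpha|\mid\chi=1]\le(M+O(1))/p_1$ gives a contribution of at most $p_1(\log M+B)+O(1)$.
- For $\chi=0$, we have $\alpha_2\le\alpha\le\alpha_2+B$, and $\alpha_2$ is known. The contribution is at most $p_0(\log(1+B)+B)+O(1)$.
- For $\chi=2$, the value $\alpha=\alpha_2$ is known. In $o$, replace every gain by $1$ and every state outside $W_2$ by $x^i$. The result is a function of $x^{W_2}$, and its conditional root mean square distance from $o$ is $O(\sigma e^\alpha)$. The contribution is therefore $O(1)$.

Now add the corresponding bound with $W_1$ and $W_2$ exchanged. The total is at most $(p_1+p_2)(B+\log M)+2p_0B+2\log(1+B)+O(1)$, which proves (9). ∎

**Inflow into an Arc:** Consider arcs with $10k\le|A|\le N/2$. Let $\mathsf L_A$ and $\mathsf R_A$ be the readings at time $t$ of the first $k$ and the last $k$ agents of $A$. They have the following properties.

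(P1) $\mathsf L_A$ is determined by the left endpoint of $A$, the states within distance $2k$ of it, and a set of gains. The same holds for $\mathsf R_A$ on the right, and the two sets of gains are disjoint.

(P2) If $A$ avoids the pinned agent, then $x^A_{t+1}$ is a function of $x^A_t,\mathsf L_A,\mathsf R_A$ and of noises independent of $(x_t,\mathsf L_A,\mathsf R_A,Y)$.

Define the inflow

$$
F_t(A,n)=I(\mathsf L_A,\mathsf R_A;x_t\mid x^A_t,\mathcal Y_{t+n}).
$$

Write $H(l,n)$, $J(l,n)$ and $F(l,n)$ for the averages over the $N$ arcs of length $l$ and over $0\le t<\lfloor T/2\rfloor$. We establish three properties of $F$.

*The inflow is bounded.* By the chain rule and (4), $F_t(A,n)$ is at most the sum of $I(o^i;x\mid x^A)$ over the $2k$ boundary agents. The arc contains $[i,i+k]$ when $i$ is at its left end, and $[i-k,i]$ when $i$ is at its right end. Use (4) to condition on these sets only, average over the arcs, and apply (9). This gives

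$$
F(l,n)\le(1+o(1))\,\mathcal C.\tag{10}
$$

*The inflow decreases with length.* We claim that

$$
F(l',n)\le F(l,n)\qquad\text{for }l'\ge l+2k.\tag{11}
$$

Let $A$ have length $l'$. Let $A_1$ and $A_2$ be its first and last $l$ agents, and write $\mathcal Y=\mathcal Y_{t+n}$. Since $\mathsf L_A=\mathsf L_{A_1}$ and $\mathsf R_A=\mathsf R_{A_2}$, the chain rule and (4) give

$$
F_t(A,n)\le I(\mathsf L_{A_1};x\mid x^{A_1},\mathcal Y)+I(\mathsf R_{A_2};x\mid x^A,\mathcal Y).
$$

By (P1), $\mathsf L_{A_2}$ is a function of $x^A$ and of gains independent of $(x,\mathcal Y,\mathsf R_{A_2})$. We may therefore add it to the conditioning in the last term without changing the value. By (4), that term is then at most $I(\mathsf R_{A_2};x\mid x^{A_2},\mathcal Y,\mathsf L_{A_2})$. After averaging over arcs, the two terms are the chain rule expansion of $F(l,n)$. This proves (11).

*Each scale uses up inflow.* For $1\le n<n'$ and $10kn\le l\le N/M^2$, we claim that

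$$
F(l,n)-F(l,n')\ge(1-2\delta)h-J(l,n')-O(1/M).\tag{12}
$$

Let $A$ avoid the pinned agent, and put $Z=(Y_{t+n+1},\dots,Y_{t+n'})$. By (4), (P2) and data processing,

$$
\begin{aligned}
F_t(A,n)-F_t(A,n')&=I(\mathsf L_A,\mathsf R_A;Z\mid x^A_t,\mathcal Y_{t+n})\\
&\ge I(x^A_{t+1};Z\mid\mathcal Y_{t+n})-I(x^A_t;Z\mid\mathcal Y_{t+n})\\
&=\sum_{s=n}^{n'-1}J_{t+1}(A,s)-\sum_{s=n+1}^{n'}J_t(A,s)\\
&=D_{t+1}-D_t+J_t(A,n)-J_t(A,n'),
\end{aligned}
$$

where $D_t=\sum_{s=n}^{n'-1}J_t(A,s)$. By (6), $0\le D_t\le2lM$. The time average of $D_{t+1}-D_t$ is therefore $O(lM/N)=O(1/M)$. The term $J_t(A,n)$ is bounded below by (7). The arcs that contain the pinned agent form a fraction $l/N$ of all arcs, and for them the left side is nonnegative by (4). This proves (12).

**Counting the Scales:** Put $n_0=1$ and $l_m=10kn_m$. As long as $l_m\le N/M^2$, let $n_{m+1}$ be the least integer above $n_m$ with $J(l_m,n_{m+1})\le\delta h$. It exists because $\sum_nJ(l_m,n)$ is finite by (6). Let $S\ge1$ be the first index with $l_S>N/M^2$.

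For small $\omega$, inequality (12) gives $F(l_m,n_m)-F(l_m,n_{m+1})\ge(1-4\delta)h$ for every $m<S$. We sum these using (11), (10) and $F\ge0$, and obtain

$$
S\le(1+o(1))\frac{\mathcal C}{(1-4\delta)h}.\tag{13}
$$

Next we account for memory, in the manner of multilevel diversity coding [15, 16]. Submodularity of entropy, applied to two arcs shifted by one site, shows that $H(l,n)$ is concave in $l$. Since $H(0,n)=0$, the ratio $H(l,n)/l$ is nonincreasing. This is the sliding-window inequality of [16]. With (6) it gives

$$
\sum_{m<S}\frac{H(l_m,n_m)-H(l_m,n_{m+1})}{l_m}\le M+O(1).
$$

By the minimality of $n_{m+1}$, the $m$th numerator is at least $\delta h(n_{m+1}-n_m-1)$. As $S=o(M)$, it follows that $\sum_{m<S}n_{m+1}/n_m\le c_1M$ for a constant $c_1$. The inequality of arithmetic and geometric means now yields

$$
\log N\le\log n_S+O(\log M)\le S\log\frac{c_1M}S+O(\log M).
$$

The right side increases with $S$ in the range $S\le c_1M/e$. By (13), $\log N\le(1+o(1))\Lambda/(1-4\delta)$. Choosing $\delta$ small proves (a). ∎

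**Reciprocal Gains:** Only the choice of $\mathsf L_A,\mathsf R_A$ and the bound (10) need to change. Define the flux between agents $b$ and $b+1$ by

$$
\Phi_b=\sum_{i\le b<j\le i+k}(1+\sigma\xi^{ij})(x^j-x^i),
$$

so that $o^i=\Phi_i-\Phi_{i-1}$.

Let $A$ begin at $p$, and let $\mathcal Z$ be the set of links with both ends in $[p-k,p+2k-1]$. Let $\Phi'_b$ be the part of $\Phi_b$ that comes from $\mathcal Z$. Put $\mathsf L_A=(\Phi'_b)_{b=p-1}^{p+2k-2}$, and define $\mathsf R_A$ by reflection. The vector $\mathsf L_A$ determines the contribution of $\mathcal Z$ to every reading in $A$, and $\mathcal Z$ contains every link that leaves $A$ on the left. So (P1) and (P2) hold, and with them (11) and (12).

Given $x$, the vector $\mathsf L_A$ is a constant plus $\sigma Q\xi$. The column of $Q$ for the link $(i,j)$ is $x^j-x^i$ times the indicator of $\{b:i\le b<j\}$.

Let $\Delta_b$ be the largest absolute difference in $\Phi'_b$, attained on the link $(i,j)$. Each agent of $[i,j]$ differs in state from $i$ or from $j$ by at least $\Delta_b/2$. Hence $b$ and $b+1$ are joined by a walk of at most three links of $\mathcal Z$, each with difference at least $\Delta_b/2$. The signed indicators of these links add up to the $b$th unit vector. It follows that $\operatorname{diag}(\Delta_b)=QW$ for a matrix $W$ with bounded entries.

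By the Cauchy–Binet formula, some maximal minor of $Q$ has absolute value at least a constant times $\prod_b\Delta_b$. Conditioning on the gains outside that minor gives

$$
\mathsf H(\mathsf L_A\mid x)\ge\sum_b\mathbb E\log(\sigma\Delta_b)-O(1)\ge\sum_b\mathsf H(\Phi'_b\mid x)-O(1).
$$

For $b\ge p+k-1$, the flux $\Phi'_b$ involves only states in $A$. For smaller $b$ it equals $\Phi_b$. Therefore

$$
I(\mathsf L_A;x\mid x^A)\le\sum_{b=p-1}^{p+k-2}I(\Phi_b;x\mid x^A)+O(1),
$$

and the same holds at the right end.

Bound the outermost flux at each end by (4) and (8). For the other $k-1$ fluxes, $A$ contains $[b,b+k]$ at the left end and $[b-k+1,b]$ at the right end. Averaging over arcs and applying (9) gives (10) with $\mathcal C'$ in place of $\mathcal C$. The count of scales is otherwise unchanged, which proves the stated form of (a). ∎

We turn to (b). The proof applies equally to independent and reciprocal gains. We may assume $\epsilon\le1$.

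**A Delivery Schedule:** *Let $K,S\ge1$ and $R\ge3$ be integers. Consider a directed ring of $n\le R^S$ nodes in which each hop takes one round. In every round, one fixed node receives $K$ new packets, one of each of $K$ types. Then all nodes can output these packets after a common delay $d\le4KRn$. Each link carries at most $(K+1)(S+1)$ packets per round, and each node stores $O_K(RS)$ packets. Only copying and fixed delays are used.*

The schedule is related to zero-skew clock trees [17], but it equalizes delays by storage in order to save traffic.

*Proof.* Say that a node has a type *with lead $\ell$* if it gets each packet of that type $\ell$ rounds before the packet is due. A hop lowers the lead by one, and a buffer of $u$ packets lowers it by $u$. Put $L_m=2KR^m$, and let $S'\le S$ be the least nonnegative integer with $n\le KR^{S'}$. For $m=S',\dots,0$, we arrange that every node has every type with a lead in $[L_m,2L_m]$.

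For $m=S'$, take $d=2L_{S'}$ and pass all types once around the ring.

For $m<S'$, cut the ring into $K\lfloor n/KR^m\rfloor$ cells with sizes in $[R^m,2R^m]$, and label the cells cyclically by types. From the first node of each cell, send the type of that cell through the cell and through the next $K$ cells. The starting lead lies in $[L_{m+1},2L_{m+1}]$, and $L_{m+1}\ge2L_m+2R^m$. Buffers of at most $4KR$ packets per node in the first cell can therefore make the lead exactly $2L_m$ on entry to the second cell.

Over the next $K$ cells the lead stays in $[L_m,2L_m]$. For each type, these stretches of $K$ cells cover the ring. The stage uses each link at most $K+1$ times per round.

After stage $0$, all leads are at most $4K$, and each node removes them by a local buffer. ∎

**Signalling over Uncertain Links:** A coupling can place the next state at any chosen point, up to the additive noise. We use the points

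$$
a+\omega^{1/4}z+\omega^{1/2}w.\tag{14}
$$

The *level* $a$ is a multiple of $\epsilon/4$ in $[0,1]$, or the *alarm level* $-4k$. The *signal* $z$ and the *memory word* $w$ are integers in $[0,\omega^{-1/8}]$. Thus an agent has $M/8$ nats of memory. A silent agent has $z=0$. For small $\omega$, distinct points (14) are at least $\omega^{1/2}$ apart. Each agent begins a step by rounding its own state to the nearest one.

Put $g=c_0\Lambda$, where $c_0$ is a large constant. Call a time $t\ge1$ *good* if, for every agent $i$ and all its neighbours $j$,

$$
|v^i_{t-1}|\le\tfrac13\omega^{-1/2},\qquad|\xi^{ij}_t|\le g,\qquad|o^i_t|\ge\sigma e^{-g}\max_j|x^j_t-x^i_t|.\tag{15}
$$

Apply Chebyshev's inequality, the exponential moment and the bounded density of $\xi$ to these three conditions in turn. A time then fails to be good with probability $O(N(\omega+e^{-cg}))$, where $c>0$ depends only on the law of $\xi$.

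At a good time, every agent recovers its own $(a,z,w)$. If its neighbours share its level, then

$$
\omega^{-1/4}o^i=\sum_j(1+\sigma\xi^{ij})(z^j-z^i)+o(1).\tag{16}
$$

Until the paragraph on recovery, we assume that all times are good and all levels agree. Put $q=\max\{1,\lfloor1/(20k\sigma g)\rfloor\}$.

A *segment* is an arc divided into consecutive groups $G_0,\dots,G_L$ of $k$ agents each, with $L$ bounded. We show how to move $kP$ letters from one end group to the other in $P+L$ steps, while the agents within distance $k$ outside the segment are silent.

*Case I: $B\le\log M$.* Here $g=O(\log^2M)$. Put $\beta=\lceil e^{2g}\sigma^{-2}\rceil$. Use the signals $z=u\beta^\gamma$, with integers $1\le u\le q$ and $1\le\gamma\le M/(10\log\beta)$.

Suppose that one neighbour of $i$ uses the exponent $\gamma$, while $i$ and its other neighbours use smaller exponents or are silent. By (15),

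$$
\tfrac12\sigma e^{-g}\le\omega^{-1/4}\beta^{-\gamma}|o^i|\le4k(1+g)q.
$$

The ratio of these bounds is less than $\beta$, so the reading determines $\gamma$. If $q\ge2$, then (16) shows that $\omega^{-1/4}\beta^{-\gamma}o^i$ is within $\sigma gq+o(1)<1/2$ of $u$. So the reading also determines $u$.

Split the exponents into a fixed number of equal bands, at least as many as the agents in any segment. A letter consists of $u$ and a position within a band. Since $\log g$ and $\log\log\beta$ are $O(\log\log M)$, a letter carries $(1-o(1))(B+\log M)$ nats.

Assign decreasing bands along the segment, as in the power chains of Lapidoth [18]. Every agent of the segment transmits at every step, using a dummy letter when necessary. Each agent $i$ outside $G_0$ then decodes the letter of agent $i-k$ and repeats it at the next step. This moves $k$ letters per step from $G_0$ to $G_L$.

*Case II: $B>\log M$.* Here $\log g=o(B)$, so $\log q=(1-o(1))B$. Use the signals $z\in\{0,\dots,q-1\}$, regarded as letters in $\mathbb Z_q$. The error caused by the gains in (16) is at most $2k\sigma gq\le1/10$. Every agent therefore learns the exact sum of its neighbours' signals.

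We use linear relaying with cancellation of known signals, as in [19, 20]. Both end groups transmit their own letters for $P$ steps and then transmit zeros. Each inner agent transmits $0$ at first, and afterwards the sum modulo $q$ that it received in the previous step.

Only equal or adjacent groups interact. The matrix $V$ from the signals of $G_j$ to the sums received by $G_{j+1}$ is triangular with unit diagonal. Let $u_s\in\mathbb Z_q^k$ be the vector sent by $G_0$ at step $s$. What $G_L$ receives at step $s+L-1$ is $V^Lu_s$ plus a fixed linear function of the earlier $u_{s'}$ and of the transmissions of $G_L$.

Anyone who knows these $P$ received vectors and the transmissions of $G_L$ can therefore recover the $u_s$ in order. The same holds in the opposite direction, during the same steps.

Let $D$ be the number of directions served, so that $D=1$ in Case I and $D=2$ in Case II. In both cases a segment carries $(1-o(1))P\mathcal C/D$ nats in each of these directions. In both cases a lone speaker can also pass one letter to any neighbour, and the alphabet size tends to infinity.

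**Assembling the Coupling:** Fix an integer $K\ge24k/\delta$, and suppose first that $N\ge40kK$. Choose *heads* around the ring at spacings between $20k$ and $40k$, with their number a multiple of $K$ and at least $2K$. Colour them cyclically with $K$ colours.

Between consecutive heads of one colour, place a segment whose ends are at distance between $k+1$ and $2k$ from those heads. Then $L\le40K$, and segments of one colour do not interfere with one another. Each end group lies within distance $3k$ of its head.

Time is divided into rounds with the following fixed timetable.

1. Each head hands its outgoing letters to its end groups.
2. The colours take turns to operate their segments, for $P+40K$ steps each.
3. Each head collects the received letters from its end groups and decodes them.
4. For each colour in turn, every head passes one letter from agent to agent up to the next head of that colour. The pinned agent then passes one letter to the first $K$ heads that follow it.

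In phases 1 and 3, all heads work simultaneously, with one speaker near each head at a time. A head moves at most $4kP$ letters, each over at most three hops, so these phases take $12kP$ steps together. A round therefore has length $\tau=(K+12k)P+O(1)$, where the last term does not depend on $P$. For a large constant $P$ we have $\tau\le(1+\delta)KP$.

Apply the Shannon–McMillan–Breiman theorem to the partition of $[0,1]$ into intervals of length $\epsilon/4$. For large $P$, it gives at most $e^{(1+\delta)h\tau}$ sequences of $\tau$ levels with the following property. With probability at least $1-\epsilon^2/4$, the orbit stays within $\epsilon/4$ of one of them throughout a round.

Name these sequences by words of $b$ bits, where $2K^2$ divides $b$ and $b\log2\le(1+2\delta)h\tau$. Unused words denote an arbitrary sequence. Let $s_j$ be the word for round $j$, with a default word when no sequence fits. Write $a_t$ for the resulting level at time $t$. By stationarity,

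$$
\mathbb E|a_t-y_t|^2\le\epsilon^2/16+\epsilon^2/4.\tag{17}
$$

The number $b$ is constant, so a word fits into one letter for small $\omega$.

Phases 1–3 provide $DK$ directed rings of heads. Split each word into $DK$ shares, one for each directed ring, and split each share into $K$ packets. The number of packets that one hop can carry in a round is

$$
(1-o(1))\frac{K^2P\,\mathcal C}{b\log2}\ge(1-3\delta-o(1))\frac{K\mathcal C}h.
$$

This is at least $(K+1)(S+1)$ for $S=\lfloor(1-5\delta)\mathcal C/h\rfloor$.

Put $R=\lfloor c_2M/\mathcal C\rfloor$. The delivery schedules and the letters in transit need $O(RS+\mathcal C)$ nats per agent. This fits into the memory word if the constant $c_2$ is small. Moreover, for $\delta<\eta/6$,

$$
\log R^S=(1-5\delta-o(1))\Lambda\ge\log N.
$$

We can therefore run the delivery schedule on every directed ring. The pinned agent computes the words in advance and supplies them in phase 4. The delay is timed so that the heads distribute all shares of $s_j$ in phase 4 of round $j-1$. During round $j$, every agent then takes the level $a_t$.

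If $N<40kK$, the pinned agent simply passes each word around the ring during the preceding round.

**Recovery from Arbitrary States:** Interpret every memory word as some content of the registers. Clear all registers other than the delay buffers and the current word at the start of each round. The protocol uses only copying and fixed delays. Hence there is $T_0=O(RN)$ with the following property: after $T_0$ good steps with equal, non-alarm levels, the initial contents have been flushed out. The ring is then in the *correct* state, the one determined by the words $s_j$. It stays correct as long as the times are good.

Divide time into epochs of $T_1$ steps, where $T_1=O(RN)$ is a multiple of $\tau$ and exceeds $T_0+N+2$. We add two rules.

- An agent with $|o^i_t|>\omega^{1/16}$ moves to the alarm level. An agent at that level stays there until the epoch ends.
- At the end of an epoch, each alarmed agent loads the state it would have if all words supplied so far had been the default word.

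At a good time, an agent whose neighbours all share its level has $|o^i|=O(g\omega^{1/8})<\omega^{1/16}$. If some neighbour has a different level, then (15) gives $|o^i|\ge\sigma e^{-g}\epsilon/8$. This exceeds $\omega^{1/16}$ because $B+g=o(M)$. So the first rule detects exactly the disagreements of level.

Consider two consecutive epochs of good times. If there is no alarm and no disagreement during the first $T_0$ steps, the ring becomes correct. Otherwise the alarm reaches every agent before the first epoch ends, and all agents restart together. They then run the protocol without error, on a stream of default words followed by true words. Their levels agree, and they are correct after $T_0$ further steps. In both cases the ring is correct at the end of the second epoch.

Hence, for any $t>3T_1$ and any initial state, the ring is correct at time $t$ unless one of the times in $[t-3T_1,t]$ is not good. This has probability

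$$
O\big(RN^2(\omega+e^{-cg})\big)=o(1),
$$

because $\log(RN^2)\le3\Lambda=o(M)$ and $c_0$ is large. All points (14) lie in $[-4k,2]$, and in the correct state they are within $2\omega^{1/8}$ of $a_t$. Therefore $\|x^i_t-a_t\|_2=o(1)$, uniformly in $i$ and in $t>3T_1$. Together with (17), this proves (b). ∎

**Exact Links:** For $\sigma=0$, use Case II with $q=\lfloor\omega^{-c_3}\rfloor$. Replace $\mathcal C$ by $2k\log q$ and take $R=3$. The memory constraint holds when the constant $c_3$ is small, and $R^S\ge\omega^{-c}$ for some $c\in(0,1/3)$.

Call a time good if the first condition in (15) holds. The alarm rule still works. If no agent is alarmed and the levels disagree, then some agent of maximal level has a lower neighbour, and its reading is at most $-\epsilon/4+o(1)$. An unalarmed agent with an alarmed neighbour has a reading below $-2k$, so the alarm spreads. For $N\le\omega^{-c}$, the failure probability is $O(N^2\omega)=o(1)$, and the proof ends as before. ∎
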